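\documentclass[10pt,journal,onecolumn,romanappendices]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\diag}{diag}

\title{On Noncoherent Fading Relay Channels\\ at Small Doppler Bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The high-SNR capacity of single-antenna relay channels is studied when no terminal knows the realizations of the stationary Rayleigh fading. A relaying scheme is presented whose loss is quadratic, rather than linear, in the Doppler bandwidth of the relay's incoming link. Let the spectra of the transmitter--relay, direct, and relay--receiver links be bounded above and below on bands of widths $w_1$, $w_2$, and $w_3$, with $w_1+w_2<1$. If the spectra have a common floor $\Lambda\to0$, and if $w_3<\min\{w_1,w_2\}$ and $w_2\le w_1+w_3$, then the fading number is $\bigl(1-\frac{w_1w_2}{w_1+w_2-w_3}+O(w_1^2)\bigr)\log(1/\Lambda)$. In this regime the bounds of Koch and Kramer differ at first order in the bandwidths. If there is no floor and $w_3<w_2$ are fixed, then the capacity pre-log is $\frac{1-w_3}{1+w_2-w_3}-\Theta(w_1^2)$ as $w_1\to0$. For the two-relay diamond network with first-hop bandwidth $w$ and a nonfading second hop, the pre-log is $1-\Theta(w^2)$, compared with $1-w$ for one relay.
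\end{abstract}

\section{Introduction}
In a \emph{relay channel}, a message travels from a transmitter to a receiver with the help of a third terminal. We consider stationary Rayleigh fading in the \emph{noncoherent} setting, where only the law of the fading is known. For a single link, the price of this ignorance is well understood at high signal-to-noise ratio (SNR). If the spectrum of the fading occupies a fraction $w$ of all frequencies, called the \emph{Doppler bandwidth}, then capacity grows like $(1-w)\log\SNR$ \cite{lap}. If the spectrum also has a small floor $\Lambda$, then capacity is $\log\log\SNR+\chi+o(1)$, with \emph{fading number} $\chi=(1-w)\log(1/\Lambda)+O(1)$ \cite{lm}. In both cases a fraction $w$ is lost. We call this fraction the \emph{penalty}.

Koch and Kramer \cite{kk} bounded the fading number of the relay channel by a cut-set argument and by decode-and-forward. Their bounds are within one bit of each other unless the link from the relay to the receiver is the most predictable of the three. That case, which includes a moving transmitter helped by a fixed relay, was left open. Its difficulty is the following. Two receive antennas can learn their channels from the data, with almost no pilots, as was shown for correlated block fading in \cite{simo}. A relay that decodes gives up this gain. A relay that forwards a fine description of its observation \cite{ceg,adt} keeps the gain, but it also forwards its own fading. Either way the loss is proportional to the bandwidth $w_1$ of the relay's incoming link.

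In this paper we reduce the loss to order $w_1^2$, for spectra that are bounded above and below on a band. We obtain three results. First, for spectra with a common vanishing floor, we determine the penalty in the fading number to first order in the bandwidths in the case left open in \cite{kk}, provided that the bandwidths obey a triangle inequality. Second, for bandlimited fading with a relay--receiver link that is slower than the direct link, we show that the pre-log falls short of a cut-set value by exactly the order $w_1^2$ as $w_1\to0$. Third, we show that two relays which cannot hear each other, and which share one nonfading channel to the receiver, reduce the penalty from $w$ to exactly the order $w^2$.

The scheme rests on one identity. Suppose that the relay observes the sequence $y=fe^{x}$ up to an error $\delta$, where $f$ is the fading, $x$ carries the data, and all operations act symbol by symbol. Suppose that it has a bandlimited estimate $\hat f$ that is accurate only to $\delta^{1/k}$. Then
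\begin{equation}\label{eq:idea}
\hat f^{\,k-1}\log\frac{y}{\hat f}\approx\hat f^{\,k-1}x+\sum_{j=1}^{k-1}\frac{(-1)^{j+1}}{j}(f-\hat f)^j\hat f^{\,k-1-j}
\end{equation}
up to an error of order $\delta$. Every term of the sum is a product of $k-1$ bandlimited sequences. A filter that stops a band of width $(k-1)w_1$ therefore removes the unknown fading \emph{to full precision}. To interpret the filter output, the receiver needs only $\hat f$, which costs a fraction $1/k$ of a full description of $f$. The order $k$ can be taken proportional to $1/w_1$.

Filtering a logarithm is the idea of homomorphic signal processing \cite{oss}. Our relay decodes one layer of the message and compresses a function of its observation, as in \cite[Th.~7]{ceg}; what is new is the function. The cost of forwarding channel estimates, and equalization at the relay as a way to avoid it, were studied for block fading in \cite{kang,sd}. There the relay learns the channel from pilots, which is the expense that we avoid. Relays with unequal coherence times are treated in \cite{zn}, and earlier pre-log bounds for stationary fading appear in \cite{kk05}. For Gaussian relay channels with known gains, the cut-set bound is loose \cite{wo,egn}, but only by a bounded amount \cite{adt}. Our quadratic converse draws conditionally independent copies, as in \cite{zy}, and chains them in the manner of Christ's method of refinements \cite{christ}.

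Sections~\ref{sec:model} and~\ref{sec:cap} give the model and the definitions, and Section~\ref{sec:main} states the results. The upper and lower bounds are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}, each with the help of a proposition that is proved in the appendices. Section~\ref{sec:disc} compares the scheme with decoding and with quantizing, and Section~\ref{sec:concl} concludes.

\section{Channel Model}\label{sec:model}
We use the model of \cite{kk}. The transmitter maps a uniformly distributed message $M$ to $n$ complex symbols $X_t$. At time $t$ the relay sends a function $X_{r,t}$ of its earlier observations. The relay and the receiver observe
\begin{equation}
Y_{r,t}=H_{1,t}X_t+Z_{r,t},\qquad Y_t=H_{2,t}X_t+H_{3,t}X_{r,t}+Z_t .
\end{equation}
The inputs satisfy $|X_t|\le A$ and $|X_{r,t}|\le A_r$, the ratio $A/A_r$ is fixed, and $\SNR=A^2$. The fading processes are
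\begin{equation}
H_{i,t}=\sqrt{1-\Lambda}\,G_{i,t}+\sqrt{\Lambda}\,W_{i,t},\qquad i=1,2,3 .
\end{equation}
The processes $G_i$, $W_i$, $Z_r$, and $Z$ are independent, stationary, circularly-symmetric complex Gaussian, and of unit variance, and all but the $G_i$ are white. The spectral density of $G_i$ vanishes outside an interval of length $w_i\in(0,1)$ and lies between two positive constants on that interval. No terminal knows the realizations. A symbol without a time index denotes the whole sequence.

For $\Lambda>0$ the fading is regular, with prediction error $\epsilon_i^2=\Theta(\Lambda^{1-w_i})$. Flat densities give two-level spectra of the type used in the examples of \cite[Sec.~V]{kk}. For $\Lambda=0$ the fading is bandlimited.

We also consider a \emph{diamond network}. It has two relays, which observe $Y_{i,t}=G_{i,t}X_t+Z_{i,t}$, $i=1,2$, where $w_1=w_2=w$. Each relay sends a function $X_{i,t}$ of its own earlier observations, with $|X_{i,t}|\le A_r$. The receiver observes $Y_t=X_{1,t}+X_{2,t}+Z_t$. The noises are again independent, white, and of unit variance.

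\section{Channel Capacity, Fading Number, and Pre-Log}\label{sec:cap}
The capacity $C(\SNR)$ is the supremum of the rates, in nats per channel use, at which the error probability can be made to vanish as $n\to\infty$. The fading number (for $\Lambda>0$) and the pre-log (for $\Lambda=0$) are
\[
\chi=\limsup_{\SNR\to\infty}\{C(\SNR)-\log\log\SNR\},\qquad \Pi=\limsup_{\SNR\to\infty}\frac{C(\SNR)}{\log\SNR}.
\]
Our lower bounds also hold with the limit inferior.

Link $i$ alone has fading number $\chi_i=(1-w_i)\log(1/\Lambda)+O(1)$ \cite{lm}. Theorems~1 and~2 of \cite{kk} imply
\begin{equation}\label{eq:kk}
\max\bigl\{\chi_2,\ \min\{\chi_1,\chi_3\}-\log2\bigr\}\le\chi\le\max\{\chi_2,\chi_3\}.
\end{equation}
If $w_3\ge\min\{w_1,w_2\}$, this determines $\chi$ up to a bounded term. Otherwise it places the penalty somewhere between $w_3$ and $\min\{w_1,w_2\}$.

\section{Main Results}\label{sec:main}
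\begin{theorem}[Fading number]\label{thm:fn}
Assume that $w_3<\min\{w_1,w_2\}$ and $w_1+w_2<1$, and let
\[
\omega=\frac{w_1w_2}{w_1+w_2-w_3}.
\]
Then, as $\Lambda\to0$,
\begin{equation}\label{eq:fnL}
\chi\ge\Bigl(1-\omega-\frac{2w_1^2}{1-w_2}-o(1)\Bigr)\log\frac1\Lambda .
\end{equation}
If moreover $w_2\le w_1+w_3$, then
\begin{equation}\label{eq:fnU}
\chi\le(1-\omega+w_1w_3)\log\frac1\Lambda+O(1).
\end{equation}
The term $w_1w_3$ can be omitted when $w_2\le w_1+w_3-w_1w_3$.
\end{theorem}
\begin{IEEEproof}
See Sections~\ref{sec:U1} and~\ref{sec:L1}.
\end{IEEEproof}

The condition $w_2\le w_1+w_3$ holds whenever the bandwidth of each link is proportional to the relative speed of its two terminals, or to the sum of their speeds. Under it, the penalty is $\omega+O(w_1^2)$. Since $\omega$ lies strictly between $w_3$ and $\min\{w_1,w_2\}$, neither side of \eqref{eq:kk} is correct to first order. For instance, if $w_1=w_2=0.02$ and $w_3=0.002$, then \eqref{eq:kk} confines the penalty to $[0.002,\,0.02]$ and Theorem~\ref{thm:fn} confines it to $[0.0105,\,0.0114]$. In particular, a nearly static relay halves the penalty of a slowly moving transmitter, although it hears the transmitter no better than the receiver does.

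For bandlimited fading we can also show that a quadratic loss is unavoidable.

\begin{theorem}[Pre-log]\label{thm:pl}
Let $\Lambda=0$, and assume that $w_3<w_2$, $w_1\le w_2$, and $w_1+w_2<1$. Let $d=w_2-w_3$ and $\Pi_0=(1-w_3)/(1+d)$. Then
\begin{equation}
\frac d2\bigl[w_2(1-w_2)-2w_1\bigr]^+w_1^2\ \le\ \Pi_0-\Pi\ \le\ \frac{\Pi_0}{1-w_2}\,w_1^2 .
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Sections~\ref{sec:U2} and~\ref{sec:L2}.
\end{IEEEproof}

\begin{theorem}[Diamond network]\label{thm:dia}
For $0<w<1/2$, the pre-log of the diamond network of Section~\ref{sec:model} satisfies
\begin{equation}
(1-5w)\,w^2\le1-\Pi\le4w^2 .
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Sections~\ref{sec:U2} and~\ref{sec:L2}.
\end{IEEEproof}

If only one relay is used, or if one of the relays decodes the message, then the pre-log of this network is at most $1-w$ \cite{lap}.

\section{Proof of the Upper Bounds}\label{sec:upper}
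Throughout the paper, $\ell=\log(1/\Lambda)$ if $\Lambda>0$ and $\ell=\log\SNR$ if $\Lambda=0$. We take $\ell$ large and put $\delta=e^{-\ell/2}$ and $d=w_2-w_3$. The letter $c$ denotes positive constants. These and the constants in $O(\cdot)$ do not depend on $n$, $\ell$, the SNR, or the code. We omit the $o(n)$ terms that come from Fano's inequality.

We use two tools. The first is that, if $\hat U$ and $s>0$ are functions of $\cC$ and $|U-\hat U|\le s\,\Xi$, then
\begin{equation}\label{eq:est}
h(U\mid\cC)\le\E\log s^2+\log\pi+2\,\E\log(1+\Xi^2).
\end{equation}
This follows by comparing the law of $(U-\hat U)/s$ with the density $\pi^{-1}(1+|u|^2)^{-2}$. For the second, let $v_\lambda=(e^{2\pi\ii\lambda t})_{t=1}^n$ and, for a diagonal matrix $D$,
\[
r_w(D)=\log\det\Bigl(I+D\int_0^wv_\lambda v_\lambda^*\,d\lambda\,D^*\Bigr).
\]
Our assumption on the spectra gives $I(G_i;DG_i+Z)=r_{w_i}(D)+O(n)$.

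\begin{lemma}\label{lem:conc}
The function $w\mapsto r_w(D)$ is nondecreasing and concave on $[0,1]$, with $r_0(D)=0$ and $r_1(D)=\sum_t\log(1+|D_{tt}|^2)$. In particular, $r_w(D)\ge w\,r_1(D)$.
\end{lemma}
\begin{IEEEproof}
Differentiate in $w$ and conjugate by $\diag(v_w)$, which commutes with $D$. The derivative becomes
\[
(Dv_0)^*\Bigl(I+D\int_{-w}^0v_\lambda v_\lambda^*\,d\lambda\,D^*\Bigr)^{-1}Dv_0 ,
\]
which is nonnegative and nonincreasing in $w$.
\end{IEEEproof}

Fix a reliable code of rate $R$, and define
\[
\nu_t=\lceil\log(1+|X_t|^2)\rceil,\quad \mu_t=\lceil\log(1+|X_{r,t}|^2)\rceil,\quad \kappa_t=\max\{\nu_t,\mu_t\},\quad V_t=1+\Lambda e^{\kappa_t}.
\]
The pair $(X,X_r)$ is independent of $Z$ and of the fading on links 2 and 3. Hence $h(Y\mid\kappa)\le\sum_t\E\kappa_t+O(n)$ and $h(Y\mid X,X_r,G_2,G_3)=\sum_t\E\log V_t+O(n)$. Since $\kappa_t$ takes $O(\log\SNR)$ values,
\begin{align}
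I(X,X_r;Y)\le{}&n\log\log\SNR+\sum_t\E[\kappa_t-\log V_t]\nonumber\\
&-I(G_3;Y\mid X,X_r)-I(G_2;Y\mid X,X_r,G_3)+O(n).\label{eq:mac}
\end{align}

\subsection{Upper bound in Theorem~\ref{thm:fn}}\label{sec:U1}
Partition the times into
\[
\cS=\{t:\nu_t\ge\max(\mu_t,\ell)\},\qquad \cR=\{t:\nu_t\le\mu_t-\ell\},
\]
and the remaining set $\cB$. Let $\theta_{\cS},\theta_{\cR},\theta_{\cB}$ be the expected fractions of time in these sets. Write $r_w(\cS)$ for $r_w(D)$ with $D=\delta^{-1}\diag(1_{\cS})$, and put
\[
\phi(w)=\tfrac1n\E\,r_w(\cS)-w\,\theta_{\cS}\log(1+e^\ell).
\]
By Lemma~\ref{lem:conc}, $\phi$ is concave and vanishes at $0$ and $1$. It measures how finely $\cS$ is interleaved with the other times. Interleaving helps on one cut and hurts on the other, so we keep track of it on both.

\emph{The cut at the receiver.} Condition on $(X,X_r)$. On $\cR$, the sequence $Y/X_r$ equals $\sqrt{1-\Lambda}\,G_3$ plus independent Gaussian noise with covariance at most $c\Lambda I$. On $\cS$, once $G_3$ is known and subtracted, the same holds for $Y/X$ and $G_2$. The two informations subtracted in \eqref{eq:mac} are therefore at least $\E\,r_{w_3}(\cR)-O(n)$ and $\E\,r_{w_2}(\cS)-O(n)$. Since $\kappa_t-\log V_t\le\ell$, Lemma~\ref{lem:conc} gives
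\begin{equation}\label{eq:c1}
R\le\log\log\SNR+(1-w_2\theta_{\cS}-w_3\theta_{\cR})\ell-\phi(w_2)+O(1).
\end{equation}

\emph{The cut at the transmitter.} Let $\cC=(\nu,Y_r,G_2,G_3)$, which determines $X_r$ and the partition. We have $nR\le I(M;\nu,Y_r)+I(M;Y\mid\cC)$. Since $\mu_t$ is a function of the relay's past, the chain rule gives
\[
I(M;\nu,Y_r)\le\sum_t\Bigl[H(\nu_t\mid\mu_t)+h(Y_{r,t}\mid\nu_t)-\E\log\bigl(\pi e(1+\epsilon_1^2|X_t|^2)\bigr)\Bigr].
\]
Given $\mu_t$, at most $\ell+1$ values of $\nu_t$ put $t$ in $\cB$. Thus
\begin{equation}\label{eq:bc1}
\tfrac1nI(M;\nu,Y_r)\le(1-\theta_{\cB})\log\log\SNR+\theta_{\cB}\ell+(1-w_1)\ell+O(1).
\end{equation}
For the second term, let $\tilde H=H_1+\delta W'$ with a new independent white process $W'$. Then
\[
I(M;Y\mid\cC)\le I(M,H_1;\tilde H_{\cS}\mid\cC)+h(Y\mid\tilde H_{\cS},\cC)-\sum_t\E\log V_t+O(n).
\]
Let $\Sigma$ be the covariance of $(\tilde H_t)_{t=1}^n$ and $\Sigma_{\cS}$ its principal submatrix. For every value of $\cS$ we have $\tilde H_{\cS}^*\Sigma_{\cS}^{-1}\tilde H_{\cS}\le\tilde H^*\Sigma^{-1}\tilde H$, and the right side has mean $n$. Comparison with the Gaussian density therefore gives $h(\tilde H_{\cS}\mid\cC)\le\E\log\det\Sigma_{\cS}+O(n)$, even though $\cS$ depends on $H_1$. Hence
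\[
I(M,H_1;\tilde H_{\cS}\mid\cC)\le\E\,r_{w_1}(\cS)+O(n).
\]
Next, estimate $Y_t$ by $\sqrt{1-\Lambda}\,(G_{3,t}X_{r,t}+1_{\cS}(t)\,G_{2,t}Y_{r,t}/\tilde H_t)$. On $\cS$ we have $X_t-Y_{r,t}/\tilde H_t=(\delta W'_tX_t-Z_{r,t})/\tilde H_t$. On $\cR$ we have $|X_t|^2\le V_t$, and on $\cB$ we have $|X_t|^2\le e^\ell V_t$. So \eqref{eq:est} applies with $s^2=V_t$ on $\cS\cup\cR$ and $s^2=e^\ell V_t$ on $\cB$, and its last term is bounded. Together with \eqref{eq:bc1}, this yields
\begin{equation}\label{eq:c2}
R\le(1-\theta_{\cB})\log\log\SNR+(1-w_1+w_1\theta_{\cS}+2\theta_{\cB})\ell+\phi(w_1)+O(1).
\end{equation}

\emph{Combining the cuts.} Add $w_1$ times \eqref{eq:c1} to $d$ times \eqref{eq:c2}, and substitute $\theta_{\cR}=1-\theta_{\cS}-\theta_{\cB}$. The terms in $\theta_{\cS}$ cancel. The coefficient of $\theta_{\cB}$ is negative once the SNR is large for the given $\Lambda$. We are left with
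\[
R-\log\log\SNR\le(1-\omega)\ell+\frac{d\,\phi(w_1)-w_1\phi(w_2)}{w_1+d}+O(1).
\]
If $w_1\ge w_2$, concavity gives $\phi(w_1)\le\frac{w_1}{w_2}\phi(w_2)$, so the fraction is nonpositive. If $w_1<w_2$, it gives $\phi(w_1)\le\frac{1-w_1}{1-w_2}\phi(w_2)$. The fraction is then nonpositive whenever $d(1-w_1)\le w_1(1-w_2)$, that is, whenever $w_2\le w_1+w_3-w_1w_3$.

Finally, let $w_1+w_3-w_1w_3<w_2\le w_1+w_3$. Since $r_w$ is nondecreasing, \eqref{eq:c1} remains true with $w_2$ replaced by $w_1+w_3-w_1w_3$. This lowers $\omega$ by at most $w_1w_3$, because $0\le\partial\omega/\partial w_2\le1$. This proves \eqref{eq:fnU}.

\subsection{Upper bounds on the pre-log in Theorems~\ref{thm:pl} and~\ref{thm:dia}}\label{sec:U2}
Now $\Lambda=0$. Put $\bar R=R/\ell$ and $\alpha=(n\ell)^{-1}\sum_t\E\nu_t$. In this subsection, $o(1)$ vanishes as $n\to\infty$ and then $\ell\to\infty$. The following proposition says that a relay which learns little about its fading, and reveals little about it, cannot reveal much about the input.

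\begin{proposition}\label{prop:conv}
Let $G$ be one of the processes $G_i$, with bandwidth $w$, and let $K\ge2$ be even with $Kw<1$. Let $X$ take finitely many values, with $|X_t|^2\le e^\ell$, and let $Y_r=GX+Z_r$, where $X$, $G$, and $Z_r$ are independent. Let $J$ be conditionally independent of $(X,G)$ given $(\nu,Y_r)$. If $I(G;J\mid X)$ and $I(G;\nu,Y_r)$ are both at most $\gamma n\ell$, then
\[
\frac{H(X\mid J)}{n\ell}\ge\alpha-(1-Kw)-\binom{K+1}{2}\gamma-o(1),
\]
uniformly in $X$ and $J$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:conv}.
\end{IEEEproof}

We always take the largest admissible $K$, so that $1-Kw\le2w$.

\emph{Theorem~\ref{thm:pl}.} Let $a=I(Y_r;Y\mid X)/(n\ell)$ and $b=I(G_1;\nu,Y_r)/(n\ell)$. Given $X$, the covariance of $G_2X+Z$ is at most $c_0\diag(e^{\nu_t})$ for a constant $c_0$. By Lemma~\ref{lem:conc}, the informations subtracted in \eqref{eq:mac} are at least $w_3\sum_t\E(\kappa_t-\nu_t)-O(n)$ and $w_2\sum_t\E\nu_t-O(n)$. Since $\kappa_t\le\ell+O(1)$ and $I(X,X_r;Y)=I(X;Y)+I(Y_r;Y\mid X)$,
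\begin{equation}\label{eq:a}
\bar R+a\le1-w_3-d\alpha+o(1).
\end{equation}
Given $Y_r$ and all the fading, $Y$ is known up to $Z-G_2Z_r/G_1$, so $I(X;Y\mid \nu,Y_r,G_1,G_2,G_3)=O(n)$ by \eqref{eq:est}. Also $H(\nu)=O(n\log\ell)$. Hence $nR\le I(X;Y_r\mid\nu,G_1)+o(n\ell)$. Adding $I(G_1;Y_r\mid\nu)=bn\ell$ and using $I(X,G_1;Y_r\mid\nu)\le\alpha n\ell$, we obtain
\begin{equation}\label{eq:b}
\bar R+b\le\alpha+o(1).
\end{equation}
Together, \eqref{eq:a} and \eqref{eq:b} give
\begin{equation}\label{eq:ab}
(1+d)(\Pi_0-\bar R)\ge a+db-o(1).
\end{equation}
This shows that $\Pi\le\Pi_0$. It remains to bound $\max\{a,b\}$ from below.

Let $J=(\nu,G_3X_r+Z')$, where, given $\nu$, the $Z'_t$ are new independent Gaussians of variance $c_0e^{\nu_t}$. Given $X$, the channel from $X_r$ to $J$ is a degraded version of the channel from $X_r$ to $Y$. Hence $I(G_1;J\mid X)\le an\ell$. By Fano's inequality and Lemma~\ref{lem:conc},
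\[
H(X\mid J)\le h(Y\mid J)-h(G_2X+Z\mid X)\le(1-w_2)\alpha n\ell+O(n).
\]
Since $\binom{K+1}{2}\le w_1^{-2}$, Proposition~\ref{prop:conv} gives $\max\{a,b\}\ge w_1^2[w_2\alpha-2w_1]^+-o(1)$. Direct transmission achieves the pre-log $1-w_2$, so by \eqref{eq:b} we may assume that $\alpha\ge1-w_2-o(1)$. The claim now follows from \eqref{eq:ab} and $d<1$.

\emph{Theorem~\ref{thm:dia}.} Let $\gamma=1-\bar R$. Write $Z=Z_1'+Z_2'$ with independent white Gaussian parts of variance $1/2$, and let $J_i=X_i+Z_i'$. Since $I(X,Y_1,Y_2;Y)\le n\ell+O(n)$, we have $I(Y_1,Y_2;Y\mid X)\le\gamma n\ell+O(n)$. The two relay observations are independent given $X$, so
\[
I(G_1;J_1\mid X)\le I(X_1;X_1+Z\mid X)+n\log2=I(Y_1;Y\mid X,Y_2)+n\log2\le\gamma n\ell+O(n),
\]
and likewise for the second relay. The derivation of \eqref{eq:b}, with the other relay's observation in the place of $Y$, gives $\alpha\ge\bar R-o(1)$ and $I(G_i;\nu,Y_i)\le(\gamma+o(1))n\ell$. Moreover $I(X;J_1)+I(X;J_2)\ge I(X;J_1,J_2)\ge I(X;Y)$, so $H(X\mid J_i)\le nR/2$ for some $i$. Proposition~\ref{prop:conv} yields
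\[
\tfrac12(1-\gamma)\ge1-\gamma-2w-\tfrac12K(K+1)\gamma-o(1).
\]
Since $K<1/w$, it follows that $\gamma\ge(1-5w)w^2-o(1)$.

\section{Proof of the Lower Bounds}\label{sec:lower}
The lower bounds follow from a coding result for the normalized links
\begin{equation}\label{eq:norm}
y_{i,t}=G_{i,t}S_t+E_{i,t},\qquad e^{-1}\le|S_t|\le1 .
\end{equation}
We assume that $|E_{i,t}|$ is at most $\delta$ times the sum of the moduli, at time $t$, of four of the unit-variance Gaussian processes of the model. The disturbance may depend on the transmitted codeword, but not on the rest of the random code.

\begin{proposition}\label{prop:scheme}
Measure rates in units of $\ell$ nats per symbol, up to terms that vanish as $\ell\to\infty$, and fix an integer $k\ge2$. On \eqref{eq:norm}, random codes whose codewords consist of i.i.d.\ blocks achieve the following.
\begin{enumerate}
\item[(a)] A receiver that observes $y_i$ decodes at rate $1-w_i$.
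\item[(b)] Let $(k-1)w_1+w_2<1$. A receiver that observes $y_2$, and is given an index of rate $w_2+(w_1-w_2)^+/k$ computed from $y_1$, decodes at rate $1-w_1/k$.
\item[(c)] Let $w_1=w_2=w$ and $2(k-1)w<1$. A receiver that is given only two indices of total rate $1+w/k$, one computed from $y_1$ and one from $y_2$, decodes at rate $1-w/k$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:scheme}.
\end{IEEEproof}

Transmission takes place in many frames, and a relay forwards in each frame what it obtained in the previous one. All codebooks are drawn independently. The transmitted codewords are then independent of the fading, whatever indices they carry, and the union bound applies to the unconditional error events of all frames.

\subsection{Lower bounds on the pre-log in Theorems~\ref{thm:pl} and~\ref{thm:dia}}\label{sec:L2}
A terminal that sends $S_t$ times its peak amplitude creates links of the form \eqref{eq:norm}, with $\ell=\log\SNR+O(1)$.

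For Theorem~\ref{thm:pl}, let $k=\lceil(1-w_2)/w_1\rceil$. Then part~(b) applies, and $w_1/k\le w_1^2/(1-w_2)$. The transmitter uses part~(b) during a fraction $\Pi_0$ of the time, while the relay is silent. In the remaining time the relay alone sends its index, using part~(a). This is possible because $\Pi_0w_2=(1-\Pi_0)(1-w_3)$. The pre-log achieved is $\Pi_0(1-w_1/k)$.

For Theorem~\ref{thm:dia}, let $k=\lceil1/(2w)\rceil$. The transmitter uses part~(c) during a fraction $(1+w/k)^{-1}$ of the time. The relays take turns on the second hop, which has pre-log one. The pre-log achieved is $(1-w/k)/(1+w/k)\ge1-4w^2$.

\subsection{Lower bound in Theorem~\ref{thm:fn}}\label{sec:L1}
As in \cite{kk}, the transmitter and the relay use separate ranges of power. An active terminal sends $e^{L_t}S_t$. The \emph{levels} $L_t$ come from a second random codebook. They are i.i.d.\ and uniform on the integers in $[\frac15\log A,\frac25\log A]$ at the transmitter, and on those in $[\frac35\log A,\frac45\log A]$ at the relay.

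Each receiving terminal listens to the strongest active signal that reaches it. Given all inputs, its output divided by $e^{L_t}$ is Gaussian with variance between $e^{-2}$ and $3$. By the ergodic theorem, the average distance between $L_t$ and the log-modulus of the output is below an absolute constant with probability tending to one. Only $e^{O(n)}$ integer sequences are this close to a given real sequence. The levels can therefore be decoded at rate $\log\log\SNR-O(1)$, uniformly in $\Lambda$. Dividing them out leaves a link of the form \eqref{eq:norm} as soon as $A^{-1/5}\le\delta$. Its disturbance consists of the spectral floor, the noise, and the weaker signal if there is one.

Let $k=\lceil(1-w_2)/w_1\rceil$, $\beta=(w_1-w_2)^+/k$, and $q=(w_2+\beta)/(w_1+w_2-w_3+\beta)$. During a fraction $1-q$ of each frame the relay is silent. Both the relay and the receiver decode the levels, and the transmitter uses part~(b). During the remaining fraction $q$, both terminals send, using part~(a). The relay forwards on its own levels the message that it decoded from the transmitter's levels in this phase of the previous frame. Since
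\[
q(1-w_3)=q(1-w_1)+(1-q)(w_2+\beta),
\]
its sequence $S$ can carry both the message that it decoded by part~(a) and its index from part~(b). The total rate is
\[
\log\log\SNR+\bigl[(1-q)(1-w_1/k)+q(1-w_1)-o(1)\bigr]\ell-O(1).
\]
Now \eqref{eq:fnL} follows from $qw_1\le\omega+\beta$ and $\beta\le w_1/k\le w_1^2/(1-w_2)$.

\section{Decoding and Quantizing}\label{sec:disc}
In the setting of Theorem~\ref{thm:pl}, the converse also shows what the two standard strategies lose. Lemma~\ref{lem:conc} gives $h(Y_r\mid X)\ge w_1\alpha n\ell-O(n)$. If the relay can decode the message, then $\bar R\le(1-w_1)\alpha+o(1)$. If instead the receiver can reconstruct $Y_r$ with bounded mean-square error, then $a\ge w_1\alpha-o(1)$. By \eqref{eq:a} and \eqref{eq:b}, the pre-logs of these two classes of codes are at most
\[
\frac{1-w_3}{1+d/(1-w_1)}\qquad\text{and}\qquad\frac{1-w_3}{1+d+w_1},
\]
respectively. Both fall short of $\Pi_0$ by an amount linear in $w_1$. Both classes are therefore strictly suboptimal for fixed $w_3<w_2$ and small $w_1$.

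\section{Conclusion}\label{sec:concl}
A relay can remove bandlimited fading from its observation to full precision while knowing that fading only coarsely. For the spectra of Section~\ref{sec:model}, and under the conditions of Theorems~\ref{thm:fn}--\ref{thm:dia}, this determines the penalty in the fading number to first order in the bandwidths, and it determines the order of the pre-log loss. The constants in the quadratic terms remain open. So do the first-order penalty for $w_2>w_1+w_3$ and the case of unequal floors. All results are asymptotic in $\ell$, and we make no claim about moderate SNR.

\appendices

\section{Bandlimited Fading as a Random Polynomial}\label{app:poly}
Both propositions use blocks of length $T=\lceil\ell^4\rceil$, with times $0\le t<T$ inside a block. Put
\[
g=\lceil\ell^3\rceil,\qquad N=T+g,\qquad z_t=e^{2\pi\ii t/N}.
\]
Let $G$ have bandwidth $w$. A receiver may multiply its output by a known tone, so we can assume that the band is $[g/N,\,g/N+w]$. Put $m=\lceil wN\rceil+2g=(w+o(1))T$.

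\begin{lemma}\label{lem:poly}
There is a polynomial $P$ of degree at most $m$, whose coefficients are linear functionals of $G$ of variance at most one, such that $\E|G_t-P(z_t)|^2\le e^{-c\ell^2}$ for $0\le t<T$.
\end{lemma}
\begin{IEEEproof}
Let $\psi$ be the indicator of $[-g/2,T+g/2]$ convolved with the real Gaussian density of variance $N$. Then $\sum_j\psi(t+jN)=1$. For $\lambda$ in the band and $0\le t<T$, the $N$-periodic function $\sum_j\psi(t+jN)e^{2\pi\ii\lambda(t+jN)}$ differs from $e^{2\pi\ii\lambda t}$ by at most $2(1-\psi(t))\le4e^{-g^2/(8N)}$. Its $q$th Fourier coefficient has modulus at most $e^{-2\pi^2(q-\lambda N)^2/N}$. Keeping only the coefficients with $0\le q\le m$ therefore costs at most $e^{-c\ell^2}$. Integrate the resulting polynomial against the spectral representation of $G$.
\end{IEEEproof}

We apply the lemma to every block, after shifting time.

\section{Proof of Proposition~\ref{prop:conv}}\label{app:conv}
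For a polynomial $P$, let $\|P\|$ be the Euclidean norm of its coefficients. We write $\Res$ for the resultant and $\Delta$ for the Vandermonde determinant.

\begin{lemma}\label{lem:res}
For $0<s<1$ there is a constant $C_s$ such that, for polynomials of degree $m\ge1$,
\[
\int e^{-\|P\|^2-\|P'\|^2}\,|\Res(P,P')|^{-2s}\,dP\,dP'\le\pi^2(C_sm^5)^m .
\]
\end{lemma}
\begin{IEEEproof}
Write $P=p\prod_i(z-\zeta_i)$ and $\mathcal D=|p|^{2m}|\Delta(\zeta)|^2$, so that $dP=\mathcal D\,dp\,d\zeta/m!$. Use primes for the second polynomial. Cauchy's formula gives $|\Res(P,P')|^2=\mathcal D\mathcal D'/|\Gamma|^2$, where $\Gamma=\det[1/(\zeta_i-\zeta_j')]$. In the new variables the integrand is
\[
(m!)^{-2}\,e^{-\|P\|^2-\|P'\|^2}(\mathcal D\mathcal D')^{1-s}|\Gamma|^{2s}.
\]
Let $\varrho=\prod_i\max\{1,|\zeta_i|\}$. Landau's inequality gives $|p|\varrho\le\|P\|$, and Hadamard's inequality gives $\mathcal D\le m^m(|p|\varrho)^{2m}\varrho^{-2}$. Hence $\int e^{-\|P\|^2}\mathcal D^{1-s}\,dp\le\pi\,m!\,m^m\varrho^{2s-4}$. Also $|\Gamma|^{2s}\le(m!)^2\sum_\sigma\prod_i|\zeta_i-\zeta'_{\sigma(i)}|^{-2s}$, where the sum is over permutations. The integral for each permutation factors into $m$ copies of
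\[
C_s=\iint|\zeta-\zeta'|^{-2s}\max\{1,|\zeta|\}^{2s-4}\max\{1,|\zeta'|\}^{2s-4}\,d\zeta\,d\zeta',
\]
which is finite.
\end{IEEEproof}

To prove the proposition, we may assume that $\gamma\le1$ and that $J$ contains $\nu$. We use only the complete blocks, indexed by $b$.

\textbf{A chain of copies.} Draw $\Omega=(J,X^{(0)})$ with the law of $(J,X)$. For $j=1,\dots,K/2$, take two steps:
\begin{itemize}
\item draw $(G^{(2j-1)},Y^{(j)})$ from the law of $(G,Y_r)$ given $J$ and $X=X^{(j-1)}$;
\item draw $(G^{(2j)},X^{(j)})$ from the law of $(G,X)$ given $J$ and $Y_r=Y^{(j)}$.
\end{itemize}
The input, fading, and output of each step have, together with $J$, the original joint law. All inputs have the same $\nu$. The information $I(G^{(i)};\Omega,G^{(1)},\dots,G^{(i-1)})$ is at most $I(G;X,J)=I(G;J\mid X)$ for odd $i$, and at most $I(G;Y_r,J)=I(G;\nu,Y_r)$ for even $i$. In both cases it is at most $\gamma n\ell$. We show that the end of the chain has large entropy given its start.

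Let $P^{(i)}_b$ be the polynomial of Lemma~\ref{lem:poly} for block $b$ of $G^{(i)}$, with independent Gaussian noise of variance $\delta^2$ added to each coefficient. Let $P^{(i)}$ collect all blocks. Add new white noise of variance $\delta^2$ to the $n$ samples of $G^{(i)}$. By Lemma~\ref{lem:conc}, the resulting vector has entropy at least $-(1-w)n\ell-O(n)$. It can be estimated from $P^{(i)}$ with mean-square error $O(N\delta^2)$ per sample. Thus $I(G^{(i)};P^{(i)})\ge(w-o(1))n\ell$. Since $h(P^{(i)}\mid G^{(i)})=-(w+o(1))n\ell$, we get $h(P^{(i)})\ge-o(n\ell)$. Consequently, for $i<j$,
\begin{equation}\label{eq:hP}
h(P^{(1)},\dots,P^{(K)}\mid\Omega)\ge-(K\gamma+o(1))n\ell,\qquad h(P^{(i)},P^{(j)})\ge-(\gamma+o(1))n\ell .
\end{equation}
Comparison with the normalized integrand of Lemma~\ref{lem:res} gives, for fixed $s$,
\[
h(P^{(i)}_b,P^{(j)}_b)\le s\,\E\log|\Res(P^{(i)}_b,P^{(j)}_b)|^2+O(T\log T).
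\]
Sum over the blocks, use \eqref{eq:hP}, and let $s\to1$ sufficiently slowly. Then
\begin{equation}\label{eq:res}
\sum_b\E\log|\Res(P^{(i)}_b,P^{(j)}_b)|^2\ge-(\gamma+o(1))n\ell .
\end{equation}

\textbf{A change of variables.} For large $\ell$ we have $Km+1\le N$. By the Cauchy--Binet formula, the numbers $|\Delta((z_t)_{t\in\mathcal I})|^2$, for the subsets $\mathcal I\subset\{0,\dots,N-1\}$ of size $Km+1$, sum to $N^{Km+1}$. Fix a subset for which this number is at least one. In each block, let $p_i$ be the leading coefficient of $P^{(i)}_b$, and let
\[
\Phi_b=\frac{P_b^{(1)}P_b^{(3)}\cdots P_b^{(K-1)}}{P_b^{(2)}P_b^{(4)}\cdots P_b^{(K)}},\qquad \Psi_b=\bigl(p_2,\dots,p_K,(\Phi_b(z_t))_{t\in\mathcal I}\bigr)\in\C^{K(m+1)} .
\]
Almost surely all $Km$ roots are distinct. The $Km+1$ values determine $\Phi_b$, and its zeros and poles can be assigned to the factors in at most $K^{Km}$ ways. So the map from the coefficients to $\Psi_b$ is at most $K^{Km}$-to-one. Its complex Jacobian has modulus
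\begin{equation}\label{eq:jac}
|p_2\cdots p_K|\;|\Delta((z_t)_{t\in\mathcal I})|\prod_{i<j}|\Res(P^{(i)}_b,P^{(j)}_b)|\prod_{t\in\mathcal I}\frac{|\Phi_b(z_t)|}{\prod_i|P^{(i)}_b(z_t)|}.
\end{equation}
To see this, differentiate $\log\Phi_b(z_t)$ with respect to $\log p_1$ and the $Km$ roots $\zeta_u$. Up to signs, the rows are $(1,(1/(z_t-\zeta_u))_u)$, and the determinant is $\Delta((z_t))\Delta((\zeta_u))/\prod_{t,u}(z_t-\zeta_u)$. Then divide, for each $i$, by the Jacobian from the leading coefficient and roots of $P^{(i)}_b$ to its coefficients, which is $p_i^m$ times the Vandermonde determinant of those roots.

The variables $p_i$ and $P^{(i)}_b(z_t)$ are Gaussian with variance between $\delta^2$ and $O(N^2)$, and $P^{(i)}_b(z_t)$ has variance $1+o(1)$ for $t<T$. The factors of \eqref{eq:jac} other than the resultants therefore have total expected logarithm at least $-o(T\ell)$. The change-of-variables formula for entropy, with \eqref{eq:hP} and \eqref{eq:res}, gives
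\begin{equation}\label{eq:low}
h(\Psi\mid\Omega)\ge-\Bigl(K\gamma+\binom K2\gamma+o(1)\Bigr)n\ell .
\end{equation}

\textbf{The end of the chain nearly determines $\Psi$.} Consider a time in a block at which $\nu_t\ge2$. Let $F^{(i)}_t$ be the output of step $i$ divided by its input. Given that input, $F^{(i)}_t$ is Gaussian with variance in $[1,2]$, and it differs from $P^{(i)}_b(z_t)$ by a Gaussian of variance $O(Ne^{-\nu_t})$. The outputs cancel in the alternating product:
\[
\frac{F_t^{(1)}F_t^{(3)}\cdots F_t^{(K-1)}}{F_t^{(2)}F_t^{(4)}\cdots F_t^{(K)}}=\frac{X_t^{(K/2)}}{X_t^{(0)}} .
\]
Replacing the factors one at a time shows that $\Phi_b(z_t)$ differs from this ratio by at most $e^{-\nu_t/2}\,\Xi$, where $\E\log(1+\Xi^2)=O(\log\ell)$. When $\nu_t<2$, the same bound holds with the estimate zero. By \eqref{eq:est}, the entropy of this coordinate of $\Psi$ given $(\Omega,X^{(K/2)})$ is at most $-\E\nu_t+O(\log\ell)$. Each remaining coordinate has entropy at most $O(\log\ell)$. The set $\mathcal I$ misses at most a fraction $1-Kw+o(1)$ of each block, so
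\begin{equation}\label{eq:up}
h(\Psi\mid\Omega,X^{(K/2)})\le-\bigl(\alpha-(1-Kw)-o(1)\bigr)n\ell .
\end{equation}
Finally, $H(X\mid J)\ge H(X^{(K/2)}\mid\Omega)\ge I(X^{(K/2)};\Psi\mid\Omega)$. Subtracting \eqref{eq:up} from \eqref{eq:low} proves the proposition.

\section{Proof of Proposition~\ref{prop:scheme}}\label{app:scheme}
Let $\cV_m\subset\C^T$ be the space of vectors $(P(z_t))_{0\le t<T}$ with $\deg P\le m$. It has dimension $m+1$ for $m<T$. Entrywise products of vectors from $\cV_m$ and $\cV_{m'}$ lie in $\cV_{m+m'}$. Let $Q_m$ be the orthogonal projection onto $\cV_m^\perp$; this is our filter. Let $f_i\in\cV_{m_i}$ be the approximation of $G_i$ given by Lemma~\ref{lem:poly}. We write $a\lesssim b$ for $a\le T^{O(1)}b$. Since $\log T=o(\ell)$, such factors do not affect rates.

\subsection{Two filters almost determine the input}
\begin{lemma}\label{lem:trans}
Fix positive integers $j_1,j_2$ with $j_1w_1+j_2w_2<1$. With probability $1-o(1)$, the map
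\[
\mathsf Lv=\bigl(Q_{j_1m_1}(f_1^{j_1}v),\ Q_{j_2m_2}(f_2^{j_2}v)\bigr),\qquad v\in\C^T,
\]
has at most $2T\ell^{-1/4}$ singular values below $e^{-\sqrt\ell}$.
\end{lemma}
\begin{IEEEproof}
We first work in $\C^N$ with the vectors $G_i=(G_{i,t})_{0\le t<N}$ and the orthonormal basis $e_q=(z_t^q/\sqrt N)_t$. Let $q_1=g+\lfloor w_1N\rfloor-1$ and $q_2=g$. These frequencies lie at the top of the first band and at the bottom of the second. Put $s=j_1q_1-j_2q_2=j_1m_1-O(g)$. Let $\mathsf B(G_1,G_2)$ be the $N\times N$ matrix whose rows are the functionals
\[
v\mapsto e_{q+s}^*(G_1^{j_1}v)\quad(0\le q\le j_2m_2),\qquad v\mapsto e_q^*(G_2^{j_2}v)\quad(j_2m_2<q<N).
\]
If $G_i$ is the tone $(z_t^{q_i})_t$ for $i=1,2$, then row $q$ is $e^*_{q-j_2q_2}$, so $\mathsf B$ is unitary.

Let $\xi_i$ be the spectral increment of $G_i$ over $[q_i/N,\,q_i/N+N^{-4}]$. It is Gaussian with variance $\Theta(N^{-4})$. Regression gives $G_i=\xi_ia_i+G_i'$, where $a_{i,t}=z_t^{q_i}(1+O(N^{-3}))$ and $G_i'$ is circularly symmetric and independent of $\xi_i$. The function
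\[
\zeta\mapsto\log|\det\mathsf B(\xi_1a_1+\zeta G_1',\ \xi_2a_2+\zeta G_2')|
\]
is the log-modulus of a polynomial. Its mean over $|\zeta|=1$ is therefore at least its value at $\zeta=0$. At $\zeta=0$ the matrix is a diagonal matrix with entries $\xi_1^{j_1}$ and $\xi_2^{j_2}$, times a matrix within $O(N^{-3})$ of a unitary one. Hence $\E\log|\det\mathsf B(G_1,G_2)|\ge-O(N\log N)$.

We also have $\E\log^+\|\mathsf B\|=O(\log N)$. So the expected number of singular values of $\mathsf B$ below $e^{-\sqrt\ell/2}$ is $O(N\log N/\sqrt\ell)$. By Markov's inequality, with probability $1-o(1)$ we have $\|\mathsf Bv\|\ge e^{-\sqrt\ell/2}\|v\|$ on a subspace of codimension at most $T\ell^{-1/4}$.

Let $\tilde Q_m$ be the projection onto the span of $e_{m+1},\dots,e_{N-1}$. After padding with zeros, $\cV_m^\perp$ consists of the vectors in its range that vanish for $t\ge T$. Impose $O(g)$ further linear conditions on $v$: that $v$ and both vectors $\tilde Q_{j_im_i}(G_i^{j_i}v)$ vanish for $t\ge T$, and that the rows of the first kind with $q+s\le j_1m_1$ vanish at $v$. Then $\tilde Q_{j_im_i}(G_i^{j_i}v)=Q_{j_im_i}(G_i^{j_i}v)$, and
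\[
\|\mathsf Bv\|^2\le\sum_{i=1,2}\|Q_{j_im_i}(G_i^{j_i}v)\|^2 .
\]
With probability $1-o(1)$, replacing $G_i$ by $f_i$ changes these maps by at most $e^{-c\ell^2}$ in norm. The min--max principle completes the proof.
\end{IEEEproof}

\subsection{One block}
Let $\tau=\delta^{1/k}$. The transmitter sends $S=e^x$, where $x=u+u'\in\C^T$. The real and imaginary parts of the entries of the \emph{coarse part} $u$ are multiples of $\tau$ in $[-1,-\tau]$. Those of the \emph{fine part} $u'$ are multiples of $\delta$ in $[0,\tau)$.

Call the block \emph{good} if, on each link in use and for all $t$,
\[
T^{-1}\le|f_{i,t}|\le T,\qquad|y_{i,t}-f_{i,t}e^{x_t}|\le T\delta .
\]
In parts~(b) and~(c) we also require the conclusion of Lemma~\ref{lem:trans}, with $(j_1,j_2)=(k-1,1)$ and $(j_1,j_2)=(k-1,k-1)$, respectively. There is an event of probability $1-o(1)$, depending only on the fading and the noise, on which the block is good for every input.

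Write $\langle U\mid V\rangle\le\eta$ if from $V$ one can form a list of at most $e^{(\eta+o(1))T\ell}$ values that contains $U$ whenever the block is good. We use repeatedly that a ball of radius $r$ in a complex space of dimension $D$ is covered by $(1+2r/\varepsilon)^{2D}$ balls of radius $\varepsilon$. In a good block, $y_i$ together with an approximation of $f_i$ to within $\varepsilon\ge\delta$ determines $x$ to within $\lesssim\varepsilon$. Also $\|f_i-y_ie^{-u}\|\lesssim\tau$. Covering the possible values of $f_i$ in $\cV_{m_i}$ thus gives
\begin{equation}\label{eq:l1}
\langle x\mid y_i\rangle\le w_i,\qquad\langle u\mid y_i\rangle\le\frac{w_i}k,\qquad\langle x\mid u,y_i\rangle\le w_i\Bigl(1-\frac1k\Bigr).
\end{equation}

\textbf{The relay's function.} Fix a $\tau$-net inside the set $\{f\in\cV_{m_i}:T^{-1}\le|f_t|\le T\text{ for all }t\}$, with at most $e^{(w_i/k+o(1))T\ell}$ points. A relay that knows $y_i$ and $u$ takes $\hat f_i$ to be the net point closest to $y_ie^{-u}$. It computes
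\[
J_i=Q_{(k-1)m_i}\Bigl(\hat f_i^{\,k-1}\log\frac{y_i}{\hat f_i}\Bigr),
\]
using the principal logarithm, and rounds the result to multiples of $\delta$. If the result is undefined or has norm above $T^{k+1}$, it sets $J_i=0$. Thus $J_i$ takes $e^{O(T\ell)}$ values.

In a good block, $\|f_i-\hat f_i\|\lesssim\tau$. Since $\tau^k=\delta$, Taylor's formula shows that \eqref{eq:idea} holds with an error $\lesssim\delta$. The sum in \eqref{eq:idea} lies in $\cV_{(k-1)m_i}$. Therefore
\begin{equation}\label{eq:inv}
\bigl\|J_i-Q_{(k-1)m_i}(\hat f_i^{\,k-1}x)\bigr\|\lesssim\delta,\qquad\text{and so}\qquad\langle J_i\mid x,\hat f_i\rangle=0 .
\end{equation}
The pair $(u,\hat f_1)$ determines $\hat f_1^{\,k-1}x$ to within $\lesssim\tau$. By \eqref{eq:inv}, $J_1$ is its component in $\cV_{(k-1)m_1}^\perp$ to within $\lesssim\delta$. Covering the two components separately gives
\begin{equation}\label{eq:l2}
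\langle J_1\mid u,\hat f_1\rangle\le\bigl(1-(k-1)w_1\bigr)\Bigl(1-\frac1k\Bigr),\qquad\langle x\mid u,\hat f_1,J_1\rangle\le(k-1)w_1\Bigl(1-\frac1k\Bigr).
\end{equation}

\textbf{The receiver's list.} We claim that, in parts~(b) and~(c) respectively,
\begin{equation}\label{eq:l3}
\langle x\mid u,\hat f_1,J_1,y_2\rangle=0,\qquad\langle x\mid u,\hat f_1,J_1,\hat f_2,J_2\rangle=0 .
\end{equation}
List all inputs that produce the given data in some good block. The fading vectors of all these blocks agree to within $\lesssim\tau$. Fix one such pair of fading vectors, and let $\mathsf L$ be its map from Lemma~\ref{lem:trans}. Let $v=x-x'$ be the difference of any two members of the list, so that $\|v\|\lesssim\tau$.

By \eqref{eq:inv}, the first component of $\mathsf Lv$ has norm $\lesssim\delta+\tau\|v\|$. In part~(c) the same holds for the second component. In part~(b), let $f_2$ and $f_2'$ be fading vectors belonging to $x$ and $x'$. They explain the same $y_2$, so $\|f_2e^v-f_2'\|\lesssim\delta$. Expanding the exponential shows that $f_2v$ is within $\lesssim\delta+\tau\|v\|$ of $f_2'-f_2\in\cV_{m_2}$. In both parts, therefore, $\|\mathsf Lv\|\lesssim\delta+\tau\|v\|$.

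Let $v_0$ be the projection of $v$ onto the span of the right singular vectors of $\mathsf L$ with singular value below $e^{-\sqrt\ell}$. Then
\[
\|v\|\le\|v_0\|+e^{\sqrt\ell}\,T^{O(1)}(\delta+\tau\|v\|).
\]
The coefficient of $\|v\|$ on the right tends to zero. So $\|v_0\|\le\delta$ forces $\|v\|\le e^{o(\ell)}\delta$. As $v_0$ lies in a space of dimension $o(T)$, the list has $e^{o(T\ell)}$ members. This proves \eqref{eq:l3}.

\subsection{Many blocks}
Gaussian processes with spectral densities are mixing. As the number of blocks grows, the fraction of blocks that are not good is therefore at most $o(1)$ with probability tending to one. Every listed variable takes $e^{O(T\ell)}$ values per block. By guessing which blocks are bad and what their values are, we turn each bound $\langle U\mid V\rangle\le\eta$ into a list of rate $\eta+o(1)$ for the whole sequence. A random bin index of slightly larger rate identifies the true member of such a list. Likewise, a codeword drawn uniformly and independently falls into the list with probability at most the size of the list divided by the size of the alphabet.

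\emph{Part (a).} Draw the codewords uniformly and use the first bound in \eqref{eq:l1}.

\emph{Part (b).} Draw a codebook of coarse parts of rate $(1-w_1)/k$ and an independent codebook of fine parts of rate $1-1/k$, both uniformly and with the rates reduced by a suitable $o(1)$. The total rate is $1-w_1/k$. By \eqref{eq:l1}, the relay decodes $u$. It sends three things:
\begin{itemize}
\item a bin index of the coarse message, of rate $(w_2-w_1)^+/k$, from which the receiver decodes $u$ by \eqref{eq:l1};
\item the estimates $\hat f_1$, at rate $w_1/k$;
\item a bin index of the sequence $J_1$, of rate $w_2(1-1/k)$, from which the receiver recovers $J_1$ by \eqref{eq:l1} and \eqref{eq:inv}.
\end{itemize}
These rates add up to $w_2+(w_1-w_2)^+/k$. By \eqref{eq:l3}, the receiver then decodes the fine message.

\emph{Part (c).} Use the same codebooks. Both relays decode $u$. The first sends the coarse message, at rate $(1-w)/k$, and each sends its estimates, at rate $w/k$. The first relay sends a bin index of $J_1$ at the first rate in \eqref{eq:l2}. The second sends a bin index of $J_2$ at the second rate in \eqref{eq:l2}, which suffices by \eqref{eq:inv}. The total rate is $(1-w)/k+2w/k+1-1/k=1+w/k$. By \eqref{eq:l3}, the receiver decodes the fine message. This completes the proof.

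\end{document}
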